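# The Dimension of Consistent Convex Surrogates for Multilabel Ranking Is Uncomputable

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many real-valued functions must be learned for convex surrogate minimization to be consistent for a given discrete loss. For the multilabel rank loss, one function per label is known to suffice. The least sufficient number, called the convex calibration dimension, has since been bounded for many losses, but no general characterization has been found. We show that no effective characterization exists. For every fixed $d\ge35$, it is undecidable whether a finite integer loss matrix has a consistent convex surrogate of dimension $d$. This holds already for the rank loss with graded labels. The result follows from an exact formula: every closed manifold gives rise to a finite ranking problem whose convex calibration dimension is, up to an explicit shift, the least rank of a normal bundle of the manifold. In that dimension we construct a surrogate with a square-root regret bound. Below it, every convex surrogate is inconsistent by a fixed margin.

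## 1. Introduction

Discrete losses are usually optimized through a convex surrogate. One learns $d$ real-valued functions by convex risk minimization and decodes their values into a prediction. The surrogate is *consistent* if this procedure approaches the Bayes risk of the original loss.

Multilabel ranking showed early on that consistency is hard to foresee. The common pairwise surrogates are inconsistent (Duchi et al., 2010; Gao & Zhou, 2011), whereas Dembczyński et al. (2012) proved that univariate losses, with one function per label, are consistent and satisfy a square-root regret bound. For some other ranking losses, one score per label is not enough (Calauzènes et al., 2012).

These findings lead to a general question: *which losses have a consistent convex surrogate of a given dimension?* Ramaswamy & Agarwal (2016) named the least such dimension the *convex calibration dimension*. Upper bounds, lower bounds and a characterization of dimension one are now available, but the general question has remained open.

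In this paper we show that the question is undecidable. From a polynomial $Q$ with integer coefficients we compute a finite ranking problem whose convex calibration dimension is $35$ if $Q$ has an integer zero, and $36$ otherwise. Thus no criterion that can be checked on the loss matrix, in any amount of time, characterizes the losses with a consistent convex surrogate of dimension $35$. The same is true in every larger dimension.

The cause is a global obstruction to consistency. We show that the subgradients of a consistent surrogate embed a certain vector bundle in $\mathbb R^d$. For a family of losses rich enough to encode every closed manifold, we also prove the converse: each such embedding yields a consistent surrogate in the same dimension. Surrogate design therefore contains the immersion problem for manifolds, which Manin & Weinberger (2018) proved undecidable.

Section 2 fixes the setting, and Section 3 contains the main result and its proof. We compare it with earlier work in Section 4, derive further consequences in Section 5, and conclude in Section 6.

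## 2. Multilabel Ranking and Convex Surrogates

Consistency is determined by the conditional distribution of the labels given an instance. We therefore suppress the instance and write $p$ for this distribution. The Euclidean norm is $|\cdot|$, and $t_+=\max(t,0)$.

### 2.1. Graded Rank Loss

A *label set* is a finite set $\mathcal Y\subset\mathbb N^m$. The coordinate $y_i$ of $y\in\mathcal Y$ is the relevance grade of label $i$. A ranking $\sigma$ places label $i$ at position $\sigma(i)$, and its *rank loss* is

$$\ell_{\rm rnk}(y,\sigma)=\sum_{(i,j):\,\sigma(i)>\sigma(j)}(y_i-y_j)_+ .$$

This is a finite integer loss matrix. For binary $y$ it counts the misordered pairs, and replacing $y$ by $w(y)y$ gives the weighted rank loss of Dembczyński et al. (2012).

Let $\eta=\mathbb E_pY$. Since $t_+-(-t)_+=t$, sorting by $\eta$ is optimal for all pairs at once. The *regret* of $\sigma$, its expected loss minus the least expected loss, is therefore

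$$\operatorname{Reg}(\sigma,p)=\sum_{(i,j):\,\sigma(i)>\sigma(j)}(\eta_i-\eta_j)_+ .\tag{1}$$

In particular, $m$ univariate squared losses are always consistent. The issue is how far the number $m$ can be reduced.

### 2.2. Consistency and Dimension

A *convex surrogate of dimension $d$* is a function $\psi:\mathcal Y\times\mathcal C\to[0,\infty)$, convex in its second argument, where $\mathcal C\subseteq\mathbb R^d$ is nonempty and convex. We assume neither smoothness nor the existence of minimizers. Its regret is

$$\operatorname{Reg}_\psi(u,p)=\mathbb E_p\psi(Y,u)-\inf_{u'\in\mathcal C}\mathbb E_p\psi(Y,u').$$

A *decoder* is any map $\operatorname{pred}$ from $\mathcal C$ to predictions. The surrogate is *consistent* if it has a decoder such that, for every $p$ and every sequence $(u_j)$,

$$\operatorname{Reg}_\psi(u_j,p)\to0\quad\Longrightarrow\quad\operatorname{Reg}(\operatorname{pred}(u_j),p)\to0 .$$

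This is calibration in the sense of Ramaswamy & Agarwal (2016), who show that it is equivalent to consistency for all joint distributions of instances and labels. The least dimension of a consistent convex surrogate is denoted $\operatorname{CCdim}(\mathcal Y)$.

Our upper and lower bounds are both quantitative. A surrogate has a *square-root regret bound* if, for some measurable decoder and some $C<\infty$,

$$\operatorname{Reg}(\operatorname{pred}(u),p)\le C\sqrt{\operatorname{Reg}_\psi(u,p)}\qquad\text{for all }u,p.\tag{2}$$

By Jensen's inequality, the same bound then holds for the regrets averaged over instances. A surrogate *fails by $\varepsilon$* if, for every decoder, there are $p$ and $(u_j)$ with $\operatorname{Reg}_\psi(u_j,p)\to0$ and $\operatorname{Reg}(\operatorname{pred}(u_j),p)\ge\varepsilon$ for all $j$.

### 2.3. Sign Problems

It is convenient to work with a simpler kind of target. A *sign problem* consists of a finite set $\Omega$ of rational points in a Euclidean space, the *outcomes*, and finitely many rational affine functions $f_1,f_2,\dots$, the *tests*. A prediction $v$ assigns a sign $v_r\in\{\pm1\}$ to each test, and its loss at outcome $\theta$ is $\sum_r(-v_rf_r(\theta))_+$. At a distribution with mean $\theta\in\Theta:=\operatorname{conv}\Omega$, the regret is given by the same expression. The definitions of Section 2.2 apply unchanged.

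**Lemma 2.1.** *From a sign problem and a rational $\varepsilon>0$ one can compute a label set $\mathcal Y$ with the following properties.*

1. *A surrogate with a square-root regret bound for the sign problem, restricted to a subset of the outcomes, is such a surrogate for $\mathcal Y$.*
2. *If all convex surrogates of dimension $d$ fail by $\varepsilon$ for the sign problem, then all convex surrogates of dimension $d$ fail by $1$ for $\mathcal Y$.*

*Proof.* Multiply the tests by an integer of size at least $1/\varepsilon$ that makes them integral on $\Omega$. Take an integer $G>2\max_{r,\theta\in\Omega}|f_r(\theta)|$, and put

$$y_{2r-1}(\theta)=Gr+f_r(\theta),\qquad y_{2r}(\theta)=Gr,\qquad\mathcal Y=y(\Omega).$$

A ranking induces signs, with $v_r=+1$ if and only if label $2r-1$ precedes label $2r$. By (1), its regret is at least that of $v$. Equality holds if it lists the pairs of labels in decreasing order of $r$. For the first claim, keep one preimage in $\Omega$ of each $y\in\mathcal Y$ and decode to such rankings. For the second, pull a surrogate back along $\theta\mapsto y(\theta)$. $\square$

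## 3. Main Result

Let $Z$ be a smooth closed manifold of dimension $n\ge1$, embedded in the unit sphere of $\mathbb R^N$. Write $T_\zeta\subset\mathbb R^N$ for its tangent space at $\zeta$, and $P_\zeta$ for the orthogonal projection onto $T_\zeta$. Note that $P_\zeta\zeta=0$. We use two Euclidean vector bundles over $Z$:

$$E=\mathbb R\oplus TZ,\qquad W=\mathbb R^N\oplus E,\qquad\rho:=\operatorname{rank}W=N+n+1 .$$

A bundle *embeds in $\mathbb R^d$* if it has a continuous map to $\mathbb R^d$ that is linear and injective on each fiber. It is *stably trivial* if its sum with some trivial bundle is trivial. The *geometric dimension* of the stable normal bundle of $Z$ is

$$\operatorname{gd}(Z)=\min\{\operatorname{rank}\xi:\ TZ\oplus\xi\text{ is stably trivial}\}.$$

When $\operatorname{gd}(Z)\ge1$, it is the least codimension in which $Z$ immerses in a Euclidean space (Hirsch, 1959).

The argument has three preparatory steps. Section 3.1 shows that consistency forces a bundle embedding. Section 3.2 builds a sign problem from $Z$ to which this lower bound applies. Section 3.3 turns a bundle embedding into a surrogate for that problem. We combine the steps into an exact formula in Section 3.4 and deduce undecidability in Section 3.5.

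### 3.1. A Consistent Surrogate Embeds a Vector Bundle

**Lemma 3.1.** *Consider a sign problem with $\Theta\subset\mathbb R^M$. Let $\theta_0:Z\to\mathbb R^M$ and $A:W\to\mathbb R^M$ be continuous, with $A$ linear on fibers. Suppose that for every $\zeta\in Z$ and every unit vector $w\in W_\zeta$:*

1. *$\theta_0(\zeta)+\rho Aw$ lies in the interior of $\Theta$;*
2. *every prediction has regret at least $\varepsilon$ at one of the two means $\theta_0(\zeta)\pm Aw$.*

*If $W$ does not embed in $\mathbb R^d$, then every convex surrogate of dimension $d$ fails by $\varepsilon$. If the surrogate risk attains its infimum for every $p$, the failure occurs at an exact minimizer.*

*Proof.* Passing to the affine hull of $\mathcal C$ can only decrease $d$, so we may assume that $\mathcal C$ has interior points.

*Lifting means to distributions.* For $\theta\in\operatorname{int}\Theta$, let $p^\theta$ be the maximum-entropy distribution on $\Omega$ with mean $\theta$. It has full support and depends continuously on $\theta$. For $w\in W_\zeta$ with $|w|\le1$, define the distribution

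$$q_\zeta(w)=\int(1+\langle w,t\rangle)\,p^{\theta_0(\zeta)+\rho At}\,dt,$$

where $dt$ is the uniform probability measure on the unit sphere of $W_\zeta$. It is continuous in $(\zeta,w)$ and affine in $w$. Its mean is $\theta_0(\zeta)+Aw$, because $\int\langle w,t\rangle t\,dt=w/\rho$. By compactness, the entries of $q_\zeta(0)$ are bounded away from zero.

*Certificates.* Let $H(p)$ be the infimum of the surrogate risk. A *certificate at $\zeta$* is a tuple $l=(l_i)_{i\in\Omega}$ of affine functions on $\mathbb R^d$ such that, for $p=q_\zeta(0)$,

$$l_i\le\psi(i,\cdot)\ \text{ on }\mathcal C,\qquad\sum_ip_il_i\equiv H(p).$$

The set $\mathcal D_\zeta$ of certificates is convex. To see that it is nonempty, let $F_i=p_i\psi(i,\cdot)$, extended by $+\infty$ outside $\mathcal C$. The domains share an interior point, so Fenchel duality (Rockafellar, 1970, Theorem 16.4) gives vectors $V_i$ with $\sum_iV_i=0$ and $\sum_iF_i^*(V_i)=-H(p)$. Take $l_i=(\langle V_i,\cdot\rangle-F_i^*(V_i))/p_i$.

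On a closed ball inside $\operatorname{int}\mathcal C$, all $\psi(i,\cdot)$ are at most some constant $C_0$. On this ball $l_i\le C_0$, and hence $p_il_i\ge-C_0$. The sets $\mathcal D_\zeta$ are therefore uniformly bounded. The concave function $H$ is continuous at distributions of full support, so $\zeta\mapsto\mathcal D_\zeta$ has a closed graph.

*Some certificate has a kernel.* For any tuple $l$ of affine functions, the formula

$$L_{\zeta,l}(w)=\sum_i\big(q_\zeta(w)-q_\zeta(0)\big)_i\,\nabla l_i$$

defines a linear map $W_\zeta\to\mathbb R^d$. For each $j\ge1$, a partition of unity gives a continuous family $l^j(\zeta)$ in which $l^j(\zeta)$ is a convex combination of certificates at points within $1/j$ of $\zeta$. Since $W$ does not embed in $\mathbb R^d$, there are $\zeta_j$ and unit vectors $w_j$ with $L_{\zeta_j,l^j(\zeta_j)}(w_j)=0$.

Along a subsequence, $(\zeta_j,w_j,l^j(\zeta_j))$ converges to some $(\zeta,w,l)$. By boundedness and the closed graph property, the certificates that make up $l^j(\zeta_j)$ approach $\mathcal D_\zeta$ uniformly. Since this set is closed and convex, $l\in\mathcal D_\zeta$. Moreover, $L_{\zeta,l}(w)=0$.

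*A kernel causes failure.* Let $(u_j)$ be a minimizing sequence for $q_\zeta(0)$, chosen constant if a minimizer exists. By full support, $\psi(i,u_j)-l_i(u_j)\to0$ for every $i$. For each of the two distributions $q=q_\zeta(\pm w)$, the function $\sum_iq_il_i$ has zero gradient. It is thus a constant lower bound on the surrogate risk at $q$, so

$$\operatorname{Reg}_\psi(u_j,q)\le\sum_iq_i\big(\psi(i,u_j)-l_i(u_j)\big)\to0 .$$

Any decoder is constant along a subsequence of $(u_j)$. Its value there has regret at least $\varepsilon$ at one of the two distributions. $\square$

### 3.2. Every Manifold Carries a Generic System of Tests

Our tests will cut small overlapping caps from the closed unit ball $B\subset\mathbb R^N$ along $Z$. Fix $\alpha=60\rho$ and $D=2\alpha^2$. For a scale $0<s\le1/(2\alpha)$, put $\delta=3N\alpha s$. Given affine functions $\phi_r(b)=c_r-\langle z_r,b\rangle$ for $r=1,\dots,k$, define

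$$g_r(\zeta)=\Big(1-\frac{\phi_r(\zeta)}s,\ \frac{P_\zeta z_r}s\Big)\in E_\zeta,\qquad\beta_\zeta(\tau,t)=(1-Ds^2+s^2\tau)\zeta+st\quad\text{for }(\tau,t)\in E_\zeta .$$

We call $(s,\phi_1,\dots,\phi_k)$ *adapted* to $Z$ if the following conditions hold.

- **(A0)** The nearest-point map $\pi$ onto $Z$ is single-valued and $C^2$ on $\{a:\operatorname{dist}(a,Z)<5\delta\}$.
- **(A1)** For each $r$, $\operatorname{dist}(z_r,Z)<\delta$. If $b\in B$ and $\phi_r(b)\le0$, then $|b-z_r|<\delta$.
- **(A2)** Let $\zeta\in Z$ and $b\in B$, and consider the indices with $|z_r-\zeta|\le7\delta$. Any $n+1$ or fewer of their vectors $g_r(\zeta)$ are linearly independent. So are any $n+2$ or fewer of their vectors $(g_r(\zeta),\phi_r(b))$.
- **(A3)** Let $\zeta\in Z$ and $(\tau,t)\in E_\zeta$ with $30\le|(\tau,t)|\le60$. Then some $\phi_r$ exceeds $s^2$ at one of the points $\beta_\zeta(\tau,t)$, $\beta_\zeta(-\tau,-t)$ and is below $-s^2$ at the other.

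Condition (A3) will give the lower bound and (A2) the upper bound. It is essential that (A2) holds for all $b$, including points far from $\zeta$, because a surrogate must be convex for every outcome. The first coordinate of $g_r$ is chosen to make this possible.

**Lemma 3.2.** *There is an adapted system in which $s$, the $z_r$ and the $c_r$ are rational.*

*Proof.* We take a sufficiently small rational $s$. Constants in $O(\cdot)$ depend only on the embedded manifold $Z$. Condition (A0) holds by the tubular neighborhood theorem. By compactness, (A1)–(A3) are open conditions on $(z_r,c_r)_r$, so it suffices to find real coefficients. We use

$$z_r\in Z,\qquad c_r=1-(D+\omega_r)s^2,\qquad\omega_r\in[0,1].$$

For $\zeta\in Z$ with $|z_r-\zeta|=O(s)$, write

$$t_r=P_\zeta z_r/s,\qquad h_r=\tfrac12|t_r|^2-\omega_r,\qquad\Lambda_r(\zeta)=(1,t_r,h_r),\qquad\Lambda_r'(\zeta)=(1,t_r).$$

These quantities are $O(1)$. Since $Z$ is smooth and lies in the unit sphere,

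$$z_r=\zeta+st_r+O(s^2),\qquad\langle z_r,\zeta\rangle=1-\tfrac12s^2|t_r|^2+O(s^4).\tag{3}$$

*Choice of the points.* Let $o_1,\dots,o_k$ be a maximal $s$-separated subset of $Z$. We choose the pairs $(z_r,\omega_r)$ in order. The candidates for the $r$th pair are indexed by $(t,\omega)$, where $t\in T_{o_r}$, $|t|\le1/2$ and $\omega\in[0,1]$. Here $t$ specifies the point $z\in Z$ with $P_{o_r}z=st$ and $|z-o_r|\le s$.

Call $j<r$ a *neighbor* if $|z_j-o_r|\le15\delta$. There are $O(1)$ neighbors, by a packing bound. We make two requirements:

- $\Lambda_r(o_r)$ has distance at least $\kappa$ from the span of any $n+1$ or fewer vectors $\Lambda_j(o_r)$ of neighbors;
- $\Lambda'_r(o_r)$ has distance at least $\kappa$ from the span of any $n$ or fewer vectors $\Lambda'_j(o_r)$ of neighbors.

Each of these $O(1)$ spans lies in a hyperplane. The coordinates of $(1,t,\frac12|t|^2-\omega)$ are linearly independent polynomials in $(t,\omega)$. By compactness of the set of unit normals, the fraction of candidates within $\kappa$ of a hyperplane therefore tends to zero with $\kappa$, uniformly over hyperplanes. So the requirements can be met with a constant $\kappa>0$ independent of $s$. Every point of $Z$ is then within $2s$ of some $z_r$.

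*Uniform independence.* If $\zeta,\zeta'\in Z$ are at distance $O(s)$, there is a linear isometry $I:T_{\zeta'}\to T_\zeta$ with $\|P_\zeta-IP_{\zeta'}\|=O(s)$. Put $t_0=P_\zeta\zeta'/s$. For $z_r$ at distance $O(s)$ from these points, $\Lambda_r(\zeta)$ differs by $O(s)$ from the image of $\Lambda_r(\zeta')$ under the linear map

$$(1,t,h)\mapsto\big(1,\ It+t_0,\ h+\langle It,t_0\rangle+\tfrac12|t_0|^2\big).\tag{4}$$

This map and its inverse have norm $O(1)$.

Let $J$ be a set of $j\le n+2$ indices whose points are pairwise within $14\delta$, and let $\zeta\in Z$ be within $15\delta$ of all of them. We claim that the vectors $\Lambda_r(\zeta)$, $r\in J$, span a $j$-dimensional volume of at least a constant $\kappa_j>0$. This is clear for $j=1$. In general, let $r$ be the last index in $J$. At the base point $o_r$, the volume is at least $\kappa\kappa_{j-1}$, by induction and the choice of $(z_r,\omega_r)$. Moving to $\zeta$ by (4) costs a constant factor and an error $O(s)$, which proves the claim. The same argument applies to the $\Lambda'_r$ for $j\le n+1$.

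*Condition (A1).* If $b\in B$ and $\phi_r(b)\le0$, then $|b-z_r|^2\le2-2\langle z_r,b\rangle\le2(D+1)s^2<\delta^2$.

*Condition (A2).* By (3), $\phi_r(\zeta)=s^2q_r$ with $q_r=h_r-D+O(s^2)$. Hence $g_r(\zeta)=(1-sq_r,t_r)=\Lambda'_r(\zeta)+O(s)$, and uniform independence gives the first assertion.

For the second, put $\gamma=1-\langle\zeta,b\rangle$, so that $|\zeta-b|^2\le2\gamma$. By (3),

$$\phi_r(b)=\phi_r(\zeta)+\langle z_r,\zeta-b\rangle=s^2q_r+\gamma+s\langle t_r,\zeta-b\rangle+O(s^2\sqrt\gamma).$$

We apply the same invertible linear operations to all the vectors $(g_r(\zeta),\phi_r(b))$. From the last coordinate subtract $\gamma(1-sq_r)+s\langle t_r,\zeta-b\rangle$, which is a linear function of $g_r(\zeta)$. What remains is $(s^2+\gamma s)q_r+O(s^2\sqrt\gamma)$. Divide it by $s^2+\gamma s\ge2s^{3/2}\sqrt\gamma$, and add $D$ times the first coordinate. The resulting vectors are $\Lambda_r(\zeta)+O(\sqrt s)$, uniformly in $b$. Uniform independence applies again.

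*Condition (A3).* By (3),

$$s^{-2}\phi_r\big(\beta_\zeta(\pm\tau,\pm t)\big)=h_r\mp(\tau+\langle t_r,t\rangle)+O(s^2).$$

By symmetry we may assume $\tau\ge0$. Write $t=|t|e$ with a unit vector $e\in T_\zeta$. Some point of $Z$ equals $\zeta+4se+O(s^2)$, and some $z_r$ is within $2s$ of it. Then $|t_r-4e|\le3$. It follows that $|h_r|\le25$ and $\tau+\langle t_r,t\rangle\ge\tau+|t|\ge30$. $\square$

Fix a rational adapted system, and a rational polytope $B_0\subset B$ whose interior contains $\{b:|b|^2\le1-s^2\}$. The sign problem $\mathcal S_Z$ has as its outcomes the vertices of

$$\Theta=\{(a,b)\in\mathbb R^N\times\mathbb R^N:\ b\in B_0,\ \|a-b\|_1\le\delta\}.$$

Its tests are the *cap tests* $\phi_r(b)$ and the *grid tests* $a_i-js/N$, for $1\le i\le N$ and integers $|j|\le2N/s$.

### 3.3. A Bundle Embedding Compresses a Univariate Loss

We first record what (A2) provides: optimality certificates that depend affinely on the outcome.

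**Lemma 3.3.** *For $r$ in a finite set $S$, let $g_r$ be a vector in a Euclidean space of dimension $n+1$, and let $\tilde\phi_r$ be an affine function on $B$. Suppose that any $n+1$ or fewer of the $g_r$ are independent, and that any $n+2$ of the $(g_r,\tilde\phi_r(b'))$ are independent for every $b'\in B$. Then for each $b\in B$ there is an affine map $\nu$ with $\nu(b)=0$ such that, for all $b'\in B$ and $r\in S$,*

$$\tilde\phi_r(b')-\langle\nu(b'),g_r\rangle\ \begin{cases}\ge0&\text{if }\tilde\phi_r(b)\ge0,\\ \le0&\text{if }\tilde\phi_r(b)\le0.\end{cases}\tag{5}$$

*For $J\subseteq S$ with $|J|\le n+1$, let $\nu_J(b')$ be the least-norm solution of $\langle\nu,g_r\rangle=\tilde\phi_r(b')$, $r\in J$. Then $|\nu|\le2\max_J\max_B|\nu_J|$ on $B$.*

*Proof.* Each $\nu_J$ is affine. If $|S|\le n+1$, take $\nu(b')=\nu_S(b')-\nu_S(b)$.

Otherwise, let $\mathcal N(b')$ be the polyhedron of vectors that satisfy (5) in place of $\nu(b')$. The polyhedron $\mathcal N(b)$ contains $0$. It contains no line, because the $g_r$ span the space. Hence

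$$0=\sum_J\vartheta_J\nu_J(b)+\nu_\infty,$$

where the sum is a convex combination of vertices $\nu_J(b)$ with $|J|=n+1$, and $\nu_\infty$ is a recession direction.

For such a $J$ and $r\notin J$, the function $\tilde\phi_r(b')-\langle\nu_J(b'),g_r\rangle$ has no zero in $B$. Indeed, at a zero the $n+2$ vectors indexed by $J\cup\{r\}$ would all be orthogonal to $(-\nu_J(b'),1)$. So this function has constant sign, and $\nu_J(b')\in\mathcal N(b')$ for all $b'$. The recession cone of $\mathcal N(b')$ does not depend on $b'$. Thus

$$\nu(b')=\sum_J\vartheta_J\nu_J(b')+\nu_\infty=\sum_J\vartheta_J\big(\nu_J(b')-\nu_J(b)\big)$$

has all the required properties. $\square$

**Lemma 3.4.** *If $E$ embeds in $\mathbb R^j$, then $\mathcal S_Z$ has a convex Lipschitz surrogate on $\mathbb R^{N+j}$ with a square-root regret bound. Some bounded set contains a minimizer of its risk for every $p$.*

*Proof.* We start from a sum of $N+k$ univariate losses, and construct a convex loss in $N+j$ variables with the same Bayes risk.

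*The univariate loss.* By compactness, there is $\mu>0$ such that (A1) and (A2) remain true when the terms $\phi_r(b)$ are shifted by arbitrary constants in $[-\mu/2,\mu/2]$, with the $g_r$ unchanged. For $a\in\mathbb R^N$, $\lambda\in[0,1]^k$ and $\theta'=(a',b')\in\Theta$, let

$$R(a,\lambda;\theta')=K\Big(\tfrac12|a|^2-\langle a,a'\rangle\Big)+\sum_r\Big(\lambda_r\phi_r(b')+\tfrac\mu2\big(\lambda_r-\tfrac12\big)^2\Big),$$

where $K>0$ will be chosen later. This function is affine in $\theta'$. Its minimum $R^*(\theta')$ is attained at $(a',\lambda(b'))$, where $\lambda_r(b')$ is $\frac12-\phi_r(b')/\mu$ clipped to $[0,1]$. By strong convexity,

$$R(a,\lambda;\theta')-R^*(\theta')\ge\tfrac K2|a-a'|^2+\tfrac\mu2|\lambda-\lambda(b')|^2 .$$

Decode $(a,\lambda)$ by taking the signs of the grid tests at $a$, and the sign of $\frac12-\lambda_r$ for the $r$th cap test. A wrongly predicted grid test has absolute value at most $|a-a'|$ at $\theta'$. A wrongly predicted cap test satisfies $\min(\frac12,|\phi_r(b')|/\mu)\le|\lambda_r-\lambda_r(b')|$. The tests are bounded, so the regret of this prediction at mean $\theta'$ is at most

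$$C\sqrt{R(a,\lambda;\theta')-R^*(\theta')}\tag{6}$$

for some constant $C$. Also, by (A1) and the choice of $\mu$,

$$(a,b)\in\Theta,\quad\lambda_r(b)>0\quad\Longrightarrow\quad|a-z_r|<2\delta .\tag{7}$$

*The compression.* By smoothing and polar decomposition, we may take the embedding to be a smooth family of linear isometries $\Phi_\zeta:E_\zeta\to\mathbb R^j$. Let $\chi$ be a smooth function that equals $1$ within distance $4\delta$ of $Z$ and has compact support in $\{a:\operatorname{dist}(a,Z)<5\delta\}$. Let $\Gamma(a)$ be the $j\times k$ matrix with columns

$$\Gamma_r(a)=\chi(a)\,\Phi_{\pi(a)}\,g_r(\pi(a)),$$

extended by zero. By (A0), $\Gamma$ is $C^2$ with compact support. The intended minimizer at mean $\theta=(a,b)$ is

$$u(\theta)=\big(a,\ \Gamma(a)\lambda(b)\big)\in\mathbb R^{N+j}.$$

*Supporting affine functions.* Fix $\theta=(a,b)\in\Theta$, and put

$$\lambda=\lambda(b),\qquad\tilde\phi_r=\phi_r+\mu\big(\lambda_r-\tfrac12\big),\qquad S=\{r:|z_r-a|\le3\delta\}.$$

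If $S$ is empty, let $\nu_\theta=0$. Otherwise $\chi(a)=1$, and $\zeta=\pi(a)$ is within $7\delta$ of $z_r$ for all $r\in S$. By (A2), Lemma 3.3 applies to the $g_r(\zeta)$ and $\tilde\phi_r$, and we let $\nu_\theta=\Phi_\zeta\nu$. For each $J$, the set of $\zeta$ within $7\delta$ of all $z_r$, $r\in J$, is compact. Hence the maps $\nu_\theta$ are bounded on $B$, uniformly in $\theta$.

By the definition of $\lambda(b)$, we have $\lambda_r=0$ when $\tilde\phi_r(b)>0$, and $\lambda_r=1$ when $\tilde\phi_r(b)<0$. So (5) gives

$$\big(\tilde\phi_r(b')-\langle\nu_\theta(b'),\Gamma_r(a)\rangle\big)(\bar\lambda_r-\lambda_r)\ge0\qquad(r\in S,\ b'\in B,\ \bar\lambda_r\in[0,1]).\tag{8}$$

For $u=(\bar a,\bar z)\in\mathbb R^N\times\mathbb R^j$, define

$$l_\theta(u;\theta')=R(a,\lambda;\theta')+K\langle a-a',\bar a-a\rangle+\big\langle\nu_\theta(b'),\ \bar z-\Gamma(a)\lambda-\Gamma'(a)[\bar a-a]\lambda\big\rangle,$$

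where $\Gamma'(a)[\cdot]$ is the derivative of $\Gamma$. This function is affine in $u$ and in $\theta'$ separately. Since $\nu_\theta(b)=0$,

$$l_\theta(u;\theta)=R^*(\theta)\qquad\text{for all }u.\tag{9}$$

We claim that, for large $K$ and all $\theta,\theta',\bar\theta=(\bar a,\bar b)\in\Theta$,

$$l_\theta(u(\bar\theta);\theta')\le R(\bar a,\lambda(\bar b);\theta').\tag{10}$$

Put $\Delta a=\bar a-a$ and $\Delta\lambda=\lambda(\bar b)-\lambda$. Expand $R$ exactly, and expand $\Gamma$ by Taylor's theorem. The right side of (10) minus the left side equals

$$\tfrac K2|\Delta a|^2+\tfrac\mu2|\Delta\lambda|^2+\sum_r\big(\tilde\phi_r(b')-\langle\nu_\theta(b'),\Gamma_r(a)\rangle\big)\Delta\lambda_r+O\big(|\Delta a|^2+|\Delta a||\Delta\lambda|\big).$$

Here the implied constant is independent of $\theta,\theta',\bar\theta$ and $K$.

The summands with $r\in S$ are nonnegative by (8). If $r\notin S$, then $\lambda_r=0$ by (7). If in addition $\Delta\lambda_r\ne0$, then (7) gives $|\bar a-z_r|<2\delta$, and so $|\Delta a|>\delta$. The summands with $r\notin S$ are bounded, so they are $O(|\Delta a|^2)$. The whole expression is therefore at least

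$$\tfrac K2|\Delta a|^2+\tfrac\mu2|\Delta\lambda|^2-C_1\big(|\Delta a|^2+|\Delta a||\Delta\lambda|\big),$$

with $C_1$ independent of $K$. Any $K\ge2C_1+C_1^2/\mu$ gives (10).

*The surrogate.* For $\theta'\in\Omega$, let

$$\psi(\theta',u)=\sup_{\theta\in\Theta}l_\theta(u;\theta').$$

The affine functions have uniformly bounded coefficients, so $\psi$ is finite, convex and Lipschitz. By (9) it is bounded below, and adding a constant makes it nonnegative without affecting regrets.

Let $p$ have mean $\theta$. By (9), for every $u$,

$$\mathbb E_{\theta'\sim p}\,\psi(\theta',u)\ge\mathbb E_{\theta'\sim p}\,l_\theta(u;\theta')=l_\theta(u;\theta)=R^*(\theta).$$

By (10), equality holds at $u=u(\theta)$. Thus $\psi$ has Bayes risk $R^*(\theta)$, attained in the bounded set $u(\Theta)$.

*The decoder.* Fix $u$, and let $(a,\lambda)$ range over the product of $[0,1]^k$ and the projection of $\Theta$ to its first factor. We have just shown that

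$$\max_p\ \min_{a,\lambda}\ \mathbb E_{\theta'\sim p}\big[R(a,\lambda;\theta')-\psi(\theta',u)\big]\le0 .$$

The objective is continuous, linear in $p$ and convex in $(a,\lambda)$, and both domains are compact and convex. By the minimax theorem, a single pair $(a,\lambda)$ satisfies $R(a,\lambda;\theta')\le\psi(\theta',u)$ for all $\theta'\in\Omega$. By (6), its sign vector $v$ satisfies $\operatorname{Reg}(v,p)\le C\sqrt{\operatorname{Reg}_\psi(u,p)}$ for all $p$. Let $\operatorname{pred}(u)$ be the first sign vector with this property. Each $v$ has the property on a closed set of $u$, so the decoder is measurable. $\square$

### 3.4. The Normal Bundle Determines the Dimension

Call a set or map *definable* if it is given by a first-order formula over the ordered field of reals with rational coefficients. By Tarski's theorem, the truth of such sentences is decidable (Basu et al., 2006).

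**Theorem 3.1.** *Let $Z$ be a smooth closed manifold of dimension $n\ge1$ in the unit sphere of $\mathbb R^N$. There is a label set $\mathcal Y_Z$ with*

$$\operatorname{CCdim}(\mathcal Y_Z)=N+n+1+\operatorname{gd}(Z).$$

*In this dimension there is a convex Lipschitz surrogate that attains its minima and has a square-root regret bound. In every smaller dimension, every convex surrogate fails by $1$. If $Z$ is definable, then $\mathcal Y_Z$ can be computed from $n$ and a formula for $Z$.*

*Proof.* Let $\mathcal Y_Z$ be obtained from $\mathcal S_Z$ by Lemma 2.1, with $\varepsilon=s^2$.

*Upper bound.* Let $\xi$ have rank $\operatorname{gd}(Z)$, with $TZ\oplus\xi$ stably trivial. A stably trivial bundle whose rank exceeds the dimension of its base is trivial (Kervaire & Milnor, 1963, Lemma 3.5). Hence $E\oplus\xi$ is trivial, and Lemma 3.4 applies with $j=n+1+\operatorname{gd}(Z)$.

*Lower bound.* If $W$ embeds in $\mathbb R^d$, then its orthogonal complement $\xi$ has rank $d-\rho$ and makes $TZ\oplus\xi$ stably trivial. So there is no embedding for $d<\rho+\operatorname{gd}(Z)$. It remains to check the two hypotheses of Lemma 3.1 for

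$$\theta_0(\zeta)=(1-Ds^2)(\zeta,\zeta),\qquad A(w_0,\tau,t)=60\,(sw_0,\ s^2\tau\zeta+st).$$

Let $w=(w_0,\tau,t)\in W_\zeta$ be a unit vector, and write $(a,b)=\theta_0(\zeta)+\rho Aw$. Then $b=\beta_\zeta(\alpha\tau,\alpha t)$. Since $(D+\alpha)s^2\le1$,

$$|b|^2\le1-(D-\alpha)s^2+\alpha^2s^2\le1-s^2,\qquad\|a-b\|_1\le2\sqrt N\alpha s<\delta .$$

This is the first hypothesis.

For the second, we find a test that has opposite signs, and absolute value at least $s^2$, at the two points $\theta_0(\zeta)\pm Aw$. If $|(\tau,t)|\ge1/2$, then (A3) provides a cap test. Otherwise $|w_0|\ge1/2$. Some coordinate $a_i$ then takes values in $[-2,2]$ that differ by at least $60s/N$ at the two points. A grid value lies between them, at distance at least $s/N\ge s^2$ from both.

*Computability.* If $Z$ is definable, so are $P_\zeta$ and the nearest-point relation. Conditions (A0)–(A3), and the condition on $B_0$, are then decidable for given rational data. We enumerate such data until the conditions hold. The search ends by Lemma 3.2. It requires no knowledge of $\operatorname{gd}(Z)$. $\square$

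### 3.5. The Dimension Is Uncomputable

The next lemma is a version of the theorem of Manin & Weinberger (2018) that immersibility in codimension two is undecidable. We adapt their argument so that it produces definable manifolds with $\operatorname{gd}\in\{2,3\}$. The facts about characteristic classes that we use are standard (Milnor & Stasheff, 1974).

**Lemma 3.5.** *From a polynomial $Q$ with integer coefficients one can compute a definable smooth closed $13$-manifold $Z\subset\mathbb R^{18}$ such that $\operatorname{gd}(Z)=2$ if $Q$ has an integer zero, and $\operatorname{gd}(Z)=3$ otherwise.*

*Proof.* *Quadratic forms.* By naming intermediate products, turn $Q=0$ into a system of equations of degree at most two in integer variables $x_1,\dots,x_q$. Homogenize these with a variable $x_0$ and multiply by $2$. This gives quadratic forms $F_1,\dots,F_l$. Add a variable $t$ and the form $F_0=t^2-2tx_0$. Each $F_i$ is given by a symmetric integer matrix in the variables $e=(t,x_0,\dots,x_q)$. Put $F=(F_0,\dots,F_l)$ and $h=(1,0,\dots,0)$.

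Then $Q$ has an integer zero if and only if

$$F(e)=-3F(h),\qquad e\equiv h\pmod2\tag{11}$$

has an integer solution. Indeed, the first equation reads $2tx_0=t^2+3$. It forces $t\in\{\pm1,\pm3\}$ and $x_0=\pm2$. All $x_i$ are even, so the integers $x_i/x_0$ solve the original system. Conversely, double a solution of that system and take $t=1$, $x_0=2$.

*A complex.* There is a finite complex $X$ of dimension four with $H^2(X;\mathbb Z)=\mathbb Z^{q+2}$, $H^4(X;\mathbb Z)=\mathbb Z^{l+1}$ and cup square $e^2=F(e)$. To obtain it, attach one $4$-cell for each form to a wedge of $2$-spheres. Hopf maps realize the diagonal matrix entries, and Whitehead products realize the others. By cellular approximation, the class $h$ is the pullback of the generator of $H^2(\mathbb{CP}^2;\mathbb Z)$ under a map $f:X\to\mathbb{CP}^2$.

View $\mathbb{CP}^2$ as the set of rank-one projections in the $8$-dimensional affine space of Hermitian $3\times3$ matrices of trace one. Fix a definable triangulation of it once and for all (Basu et al., 2006). Up to homotopy, $X$ is a finite simplicial complex of dimension four and $f$ is simplicial (Hatcher, 2002, Section 2.C). Simplicial cohomology rings and induced maps are computable. So we can find such a pair $(X,f)$, together with suitable bases, by enumeration.

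*Bundles over $X$.* The bundle $T=f^*T\mathbb{CP}^2$ has Stiefel–Whitney classes $w_1=0$ and $w_2=h\bmod2$, and Pontryagin class $p_1=3h^2$.

Suppose that $T\oplus\xi$ is stably trivial, with $\xi$ of rank two. Then $\xi$ is orientable. Its Euler class $e$ satisfies $w_2(\xi)=e\bmod2$ and $p_1(\xi)=e^2$. Since $H^4(X;\mathbb Z)$ has no torsion, the Whitney sum formulas give (11). In particular $e\ne0$. This also excludes complements of rank less than two, because adding a trivial summand to one would give $e=0$.

Conversely, let $e$ solve (11), and let $\xi$ be the complex line bundle with first Chern class $e$. Then $T\oplus\xi$ is a spin bundle with $p_1=0$. Over a complex of dimension four, stable spin bundles are classified by a class in $H^4(X;\mathbb Z)$ whose double is $p_1$. Hence $T\oplus\xi$ is stably trivial.

A complement of rank three always exists, because $\mathbb{CP}^2$ immerses in $\mathbb R^7$ by Whitney's theorem. So the least rank of a complement of $T$ is two if $Q$ has an integer zero, and three otherwise.

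*A manifold.* Embed $X$ linearly in $(-1,1)^9$ with rational vertices. It has an open neighborhood $O\subset(-1,1)^9$ with a definable continuous retraction $\operatorname{ret}:O\to X$. The set

$$U=\{(\zeta,x)\in\mathbb{CP}^2\times O:\ \text{the lines }\zeta\text{ and }f(\operatorname{ret}(x))\text{ are not orthogonal}\}$$

is an open neighborhood of the graph of $f$. By the Stone–Weierstrass theorem, some rational polynomial $\Pi$ is negative on this graph and positive on $(\mathbb{CP}^2\times[-1,1]^9)\setminus U$. It has finitely many critical values on $\mathbb{CP}^2\times\mathbb R^9$, so after a small rational shift $0$ is a regular value. All these properties are first-order, so $O$, $\operatorname{ret}$ and $\Pi$ can be found by enumeration. Put

$$Z=\{(\zeta,x,t)\in\mathbb{CP}^2\times[-1,1]^9\times\mathbb R:\ \Pi(\zeta,x)+t^2=0\}.$$

This compact set lies over $U$, and is therefore a smooth closed hypersurface of $\mathbb{CP}^2\times\mathbb R^{10}\subset\mathbb R^{18}$. Its normal bundle in $\mathbb{CP}^2\times\mathbb R^{10}$ is trivial. So $TZ$ is stably the pullback of $T\mathbb{CP}^2$ under the projection $\operatorname{pr}:Z\to\mathbb{CP}^2$.

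The map $x\mapsto\big(f(x),x,\sqrt{-\Pi(f(x),x)}\big)$ from $X$ to $Z$ composes with $\operatorname{pr}$ to give $f$. The map $(\zeta,x,t)\mapsto\operatorname{ret}(x)$ from $Z$ to $X$ composes with $f$ to give a map homotopic to $\operatorname{pr}$, since non-orthogonal lines are joined by a unique shortest geodesic. Pulling complements back along these two maps shows that $\operatorname{gd}(Z)$ equals the least rank of a complement of $T$. $\square$

We can now state the main result.

**Theorem 3.2.** *Fix $d\ge35$. From a polynomial $Q$ with integer coefficients one can compute a label set $\mathcal Y_Q$ with the following properties.*

1. *If $Q$ has an integer zero, then $\operatorname{CCdim}(\mathcal Y_Q)=d$, and some convex Lipschitz surrogate on $\mathbb R^d$ has a square-root regret bound.*
2. *Otherwise $\operatorname{CCdim}(\mathcal Y_Q)=d+1$, and every convex surrogate of dimension at most $d$ fails by $1$.*

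*Consequently, no algorithm decides whether a given finite integer loss matrix has a consistent convex surrogate of dimension $d$, even if the matrix is a graded rank loss.*

*Proof.* Put $N=d-16\ge19$. Inverse stereographic projection, followed by padding with zeros, places the manifold of Lemma 3.5 definably in the unit sphere of $\mathbb R^N$. Theorem 3.1 gives a label set with convex calibration dimension $N+14+\operatorname{gd}(Z)=d-2+\operatorname{gd}(Z)$ and the stated properties. The existence of an integer zero is undecidable (Matiyasevich, 1993). $\square$

One may suspect that undecidability comes from admitting pathological surrogates or decoders. The two alternatives of the theorem rule this out. The problem stays undecidable if we demand a Lipschitz surrogate on all of $\mathbb R^d$, a measurable decoder and the bound (2). It also stays undecidable if we weaken consistency by tolerating a limiting regret of $1/2$, on the integer scale of the loss.

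## 4. Relationship to Prior Work

Dembczyński et al. (2012) observed that rank regret depends only on weighted marginals, and derived square-root regret bounds for univariate losses. Formula (1) is the graded form of their observation. Graded labels were studied by Cheng et al. (2010), and the graded rank loss is a case of the pairwise loss of Duchi et al. (2010). Our upper bound also starts from a univariate loss, and Lemma 3.4 shows how far it can be compressed.

Ramaswamy & Agarwal (2016) bounded the convex calibration dimension from above by the affine dimension of the loss matrix, and from below by means of feasible subspaces. Such bounds give the right order for several important losses. Recent examples are $\Theta(m^2)$ for the F-measure and $\Theta(2^m)$ for the Jaccard measure (Zhang, 2026a;b). Finocchiaro et al. (2020) characterized dimension one and gave necessary conditions for polyhedral embeddings in higher dimensions. Theorem 3.2 shows that no computable upper and lower bounds can agree on all losses.

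The closest predecessor of Lemma 3.1 is the bound of Finocchiaro et al. (2021), which strengthens the feasible subspace bound. It states that each $p$ must lie in a set, cut out of the simplex by $d$ linear equations, on which a single prediction is optimal. The last step of our proof is their argument, written for minimizing sequences. The new point is that the certificates at different distributions must fit together into a bundle map. Section 5 shows that this gives a strictly stronger bound.

The use of cup products to encode Diophantine equations in homotopy problems is due to Čadek et al. (2014), and its application to normal bundles is due to Manin & Weinberger (2018). Lemma 3.5 adapts their idea. Our contribution is Theorem 3.1, which transfers the topological problem to finite losses without any loss in dimension. Two devices in its proof also have precedents. Greedy perturbation of weights is familiar from mesh generation (Cheng et al., 2000), and matching Bayes risks is central to the embedding framework of Finocchiaro et al. (2024).

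Finally, Ben-David et al. (2019) found a learning problem on the continuum whose learnability is independent of set theory. Our result is of a different kind, since its input is a finite table of integers.

## 5. Further Consequences

**Binary labels.** Grades can be replaced by a mixture model for ordinary binary labels.

**Corollary 5.1.** *Fix $d\ge35$. Given finitely many rational distributions on $\{0,1\}^m$, it is undecidable whether the unweighted rank loss has a convex surrogate of dimension $d$ that is consistent at all their mixtures.*

*Proof.* Write $\mathcal Y_Q=\{y^1,\dots,y^q\}$, and let $G$ be the largest grade. In the $i$th distribution, label $j$ is positive with probability $y^i_j/(3G)$. Append $q+2$ labels, which equal the $i$th unit vector or its complement with probability $1/2$ each. They identify $i$, and their marginals are always $1/2$. By (1), the regret of a ranking at a mixture is at least $1/(3G)$ times the graded regret of its restriction to the original labels. Equality holds when the appended labels come first. A surrogate for $\mathcal Y_Q$ gives one for the binary problem by reading off $i$. Conversely, averaging a surrogate for the binary problem over each of the $q$ distributions gives one for $\mathcal Y_Q$. Both operations preserve convexity, dimension and surrogate regret. $\square$

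**Regret constants.** A surrogate of least dimension may need an extremely large constant in its regret bound.

**Corollary 5.2.** *Fix $d\ge35$. There is no computable function $C(Q)$ with values in the positive integers such that, whenever $Q$ has an integer zero, some convex $1$-Lipschitz surrogate for $\mathcal Y_Q$ on the unit ball of $\mathbb R^d$ satisfies (2) with constant $C(Q)$.*

Some finite constant always works, by restricting and rescaling the surrogate of Lemma 3.4.

*Proof.* Suppose such a function exists, and put $\epsilon=1/(16C(Q)^2)$. By taking tangents on an $\epsilon/2$-net, a convex $1$-Lipschitz function on the ball is approximated from below, within $\epsilon$, by a maximum of $J$ affine functions, with $J$ computable from $d$ and $\epsilon$. Consider the following first-order sentence: there is a surrogate, given for each outcome by a maximum of $J$ affine functions, such that for every $u$ in the ball some ranking has regret at most $1/2$ at every $p$ for which $u$ has surrogate regret at most $\epsilon$.

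If $Q$ has a zero, the sentence is true, because $C(Q)\sqrt{2\epsilon}<1/2$. Otherwise it is false, by Theorem 3.2. Tarski's theorem would then decide whether $Q$ has a zero. $\square$

**Elicitation complexity.** The *convex elicitation complexity* (Finocchiaro et al., 2021) considers surrogates that attain their minima, and requires correct decoding only at exact minimizers. By the last assertions of Lemmas 3.1 and 3.4, it equals $\operatorname{CCdim}$ on all our instances. It is therefore uncomputable as well.

**A linear gap for the known lower bounds.** In $\mathcal S_Z$, let $p$ have mean $\theta=(a,b)$. The conditions $a'=a$ and $\nu_\theta(b')=0$ on the mean $\theta'$ amount to at most $\rho$ linear equations, and $p$ satisfies them. Where they hold, $l_\theta(\cdot;\theta')$ is constant, so $u(\theta)$ minimizes the surrogate risk and $\operatorname{pred}(u(\theta))$ is optimal. The necessary condition of Finocchiaro et al. (2021) is thus already met in dimension $\rho$.

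Now let $n\ge2$ be a power of two, and take $Z=\mathbb{RP}^n$ with $N=2n+1$. It is classical that $\operatorname{gd}(Z)=n-1$ (Milnor & Stasheff, 1974, §4). Their condition therefore gives at most $3n+2$, while the true dimension is $4n+1$.

## 6. Conclusions

We have shown that the least dimension of a consistent convex surrogate cannot be computed from the loss. This is so even for multilabel ranking, where the Bayes prediction is obtained by sorting means and univariate losses are always consistent. The proof identifies a topological obstruction to consistency and shows that, on a family of losses encoding all closed manifolds, it is the only obstruction.

The result concerns the exact dimension for general losses. It leaves room for approximations and for exact answers on special families. We have not optimized the number $35$, and decidability in dimensions $2$ to $34$ remains open. So does the case of the rank loss with binary labels and no restriction on their distribution.
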